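\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Hold}{\textsc{Hold}}
\newcommand{\Chase}{\textsc{Chase}}
\newcommand{\Keep}{\textsc{Keep}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Signal}{\textsc{Signal}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{On the Price of Missing Acknowledgments in Markov Decision Processes with Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a remote partially observable Markov decision process (POMDP), a transmitter pays a cost $\beta$ to send the current state of a finite Markov process to a controller over an erasure channel. If acknowledgments (ACKs) are lost, the transmitter may still learn what was delivered by watching the controller's actions. Existing guarantees for this implicit feedback require expensive packets. We consider every packet cost, discount factor $\gamma$, and ACK erasure probability $\varphi$, and determine the worst-case \emph{overhead} of imperfect feedback: the factor by which the packet cost must grow for a system with ideal ACKs to lose its advantage. For rewards in $[0,1]$, and up to factors that depend only on the forward erasure probability $\varepsilon\in(0,1)$, the overhead is the smaller of $(1-\gamma\varphi)^{-1}$ and $1+\log^+_{1/\varepsilon}\frac{1}{\beta(1-\gamma)}$. For contextual bandits, the factor $1-\gamma$ drops out of the logarithm. If the actions of a bandit are hidden from the transmitter, this factor returns and the logarithmic term is squared. The upper bounds come from explicit protocols, with large constants that we have not optimized. The lower bounds hold against all history-dependent policies.
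\end{abstract}

\section{Introduction}

Goal-oriented communication saves network resources by sending an update only when it improves the decisions made at the other end of the link~\cite{gunduz2023}. To apply this principle, a sensor has to know what the controller would do without the update. Over a lossy link, it usually obtains this knowledge from acknowledgments (ACKs). A designer who faces an unreliable backward channel, or who would like to remove it, therefore needs to know how much it is worth.

The remote partially observable Markov decision process (POMDP)~\cite{talli2025} is a general model for this question. A \emph{transmitter} sees the state of a process and can send it, at a cost $\beta$, to a \emph{receiver} that controls the process. With ideal ACKs, both agents can forget everything that precedes the last delivery. Without them, the transmitter does not know which delivery was the last one, and this reduction fails.

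Planchon \emph{et al.}~\cite{planchon2026} proposed to recover the missing information from the receiver's actions. A policy is \emph{revealing} if it only sends packets whose reception changes the current action. They give a sufficient condition for such policies to be optimal, $\beta>\gamma\varepsilon(1-\varepsilon)/(1-\gamma)$, where $\gamma$ is the discount factor and $\varepsilon$ is the forward erasure probability. For contextual multi-armed bandits (CMABs), their threshold is lower by a factor $1+\gamma$. Both conditions exclude cheap packets and long horizons. In that regime, they measure the loss on random six-state examples and leave the general problem open.

We determine the order of the worst-case price of imperfect feedback over the whole parameter range. We say that the \emph{overhead} is at most $\rho$ if the system always performs as well as one that has ideal ACKs but pays $\rho\beta$ per packet. Our results concern finite models with rewards in $[0,1]$, independent erasures that look like silence to the receiver, and packets that carry only the current state. Let $H=(1-\gamma)^{-1}$ and $L=(1-\gamma\varphi)^{-1}$, where $\varphi$ is the ACK erasure probability. For fixed $\varepsilon\in(0,1)$, and taking $\beta\le1/2$ to simplify the formulas, our contributions are the following:
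\begin{itemize}
\item With observed actions, the worst-case overhead is $\Theta(\min\{L,\log(H/\beta)\})$. The logarithmic bound holds for any number of states and actions, and is attained by a protocol that uses no ACKs;
\item For CMABs with observed actions, it is $\Theta(\min\{L,\log(1/\beta)\})$, which stays bounded as $\gamma\to1$ even without a backward channel;
\item For CMABs with hidden actions, it is $\Theta(\min\{L,\log^2(H/\beta)\})$. Implicit feedback thus removes both the square and the horizon from the logarithmic term;
\item Revealing policies cannot attain these bounds: for fixed $\gamma$ and $\varepsilon\le1/2$, their worst-case overhead is $\Omega(1/\beta)$.
\end{itemize}

The logarithm has a familiar source, since a burst of $k$ packets fails with probability $\varepsilon^k$. The difficulty is that these packets carry different states. After the burst, the receiver may be following any of $k$ different plans, and protecting all of them can make bursts $k$ times more frequent. We show that this second factor is unavoidable when actions are hidden. We also show that observing the actions always removes it, even though the task may make signaling through actions expensive.

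Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:system} gives the model. Sec.~\ref{sec:theory} states the main theorem and presents the protocols. Sec.~\ref{sec:lower} constructs matching instances, and Sec.~\ref{sec:conc} lists the remaining questions.

\section{Related Work}\label{sec:related}

Remote POMDPs are a subclass of decentralized POMDPs, whose finite-horizon version is NEXP-complete~\cite{bernstein2002}. Talli \emph{et al.}~\cite{talli2025} showed that, over an ideal link, the last delivered state and its age summarize the receiver's history. They noted that this extends to lossy links with reliable ACKs. Our Lemma~\ref{lm:ideal} restates this reduction in a form suited to our analysis. The model with lossy ACKs and observed actions, and the notion of a revealing policy, are due to~\cite{planchon2026}, which is the closest work to ours. Our proofs do not use its theorems.

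Most other work on imperfect ACKs concerns linear systems. Control with and without ACKs is compared in~\cite{schenato2007}. For Gauss--Markov sources, transmission policies under unreliable feedback are derived in~\cite{nourian2014,soleymani2026}, and the sensor's belief about the estimator is characterized in~\cite{tzortzis2026}. In channel coding, Sahai~\cite{sahai2007} showed that, at high rates and large delays, lossy feedback can match the reliability of perfect feedback over erasure channels. We are not aware of earlier tight bounds on the overhead for arbitrary finite Markov models.

Using control inputs to return information to a sensor is an established idea~\cite{sahai2006}, sometimes called acknowledgment through the control input~\cite{khojasteh2018}. Communication through actions has also been studied recently in linear-quadratic control and in Markov decision processes (MDPs)~\cite{chen2026a,chen2026b}. In our setting, an affordable signal need not exist at any given time, and a receiver that missed a packet could produce the same signal by accident. Our protocol has to deal with both problems. We also use two standard tools: a telescoping identity of the performance-difference type~\cite{kakade2002}, and reservoir sampling~\cite{vitter1985}.

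\section{System Model}\label{sec:system}

We write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$.

\subsection{The Remote POMDP Model}

We follow~\cite{planchon2026}. An \emph{instance} consists of finite state and action sets $\mc{S}$ and $\mc{A}$, an initial state distribution, transition probabilities $P^a_{s,s'}$, and rewards $r(s,a,s')\in[0,1]$. It is a \emph{CMAB} if $P^a_{s,s'}$ does not depend on $a$. The other parameters are $\beta>0$, $\gamma,\varepsilon\in(0,1)$, and $\varphi\in[0,1]$.

In step $t=0,1,\ldots$, the transmitter sees $s_t$ and chooses $c_t\in\{0,1\}$. If $c_t=1$, it sends a packet containing $s_t$, which arrives with probability $p=1-\varepsilon$. The receiver cannot tell an erasure from silence. Each reception generates an ACK, which is erased with probability $\varphi$. All erasures are independent. The receiver then plays $a_t$, and the agents earn $r(s_t,a_t,s_{t+1})-\beta c_t$.

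\subsection{Policies and Value Functions}

Both agents know $t$. The receiver remembers the packets it got and their arrival times. The transmitter remembers the states and the ACKs it got. With \emph{observed actions}, as in~\cite{planchon2026}, it also sees $a_{t-1}$ before choosing $c_t$. With \emph{hidden actions}, it does not. Neither agent observes the rewards. We consider hidden actions only for CMABs, where the state cannot leak them.

Policies may be randomized and history-dependent. The value of a joint policy $\pi$ is
\begin{equation}
V^\pi=\E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t,s_{t+1})-\beta c_t\big),
\end{equation}
and $V_\varphi(\beta)$ denotes its supremum over $\pi$. Any private or shared random seed can be fixed without lowering the value. We may thus use shared randomness in protocols, and consider only deterministic policies in converses.

\subsection{Feedback Overhead}

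\begin{definition}
Fix $\beta,\gamma,\varepsilon,\varphi$. The \emph{overhead} $\rho$ of a class of instances is the smallest number $\rho\ge1$ such that
\begin{equation}
V_\varphi(\beta)\ge V_0(\rho\beta)
\end{equation}
for every instance in the class.
\end{definition}

The benchmark $V_0$ has the same lossy forward channel, so the overhead isolates the effect of the feedback. By Lemma~\ref{lm:ideal} below, $V_0$ is the same for observed and hidden actions.

\section{Theoretical Analysis}\label{sec:theory}

Recall that $H=(1-\gamma)^{-1}$ and $L=(1-\gamma\varphi)^{-1}\le H$. Let
\begin{equation}
\kappa(\Lambda)=1+\frac{\log^+(\Lambda/\beta)}{\log(1/\varepsilon)}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $\beta>0$, $\gamma,\varepsilon\in(0,1)$, and $\varphi\in[0,1]$, the overhead satisfies
\begin{equation}
2^{-18}p^{4}\,\Psi\le\rho\le2^{34}p^{-10}\,\Psi,
\end{equation}
where
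\begin{enumerate}
\item $\Psi=\min\{L,\kappa(H)\}$ for the class of all instances, with observed actions;
\item $\Psi=\min\{L,\kappa(1)\}$ for CMABs with observed actions;
\item $\Psi=\min\{L,\kappa(H)^2\}$ for CMABs with hidden actions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Theorems~\ref{thm:arq}, \ref{thm:implicit}, and~\ref{thm:hidden}. The lower bounds follow from Theorems~\ref{thm:low1} and~\ref{thm:low2}.
\end{IEEEproof}

For $\varepsilon\le1/2$, the two bounds differ by an absolute constant. The theorem also bounds the performance gap of each instance.

\begin{corollary}
Let an instance belong to one of the three classes, and let $N^*=\E\sum_t\gamma^tc_t$ under an optimal policy with ideal ACKs. Then $V_0(\beta)-V_\varphi(\beta)\le(\rho-1)\beta N^*$.
\end{corollary}
\begin{IEEEproof}
At cost $\rho\beta$, that policy has value $V_0(\beta)-(\rho-1)\beta N^*$, which is at most $V_0(\rho\beta)\le V_\varphi(\beta)$.
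\end{IEEEproof}

\subsection{Plans and Ideal Feedback}

A \emph{plan} is a sequence $\alpha\in\mc{A}^{\mathbb{N}}$ of actions, to be played until a packet arrives. Fix a benchmark cost $\lambda>0$, and let $\alpha'$ be $\alpha$ without its first action $a$. Consider the equations
\begin{align}
Q(s,\alpha)&=\sum_{s'}P^{a}_{s,s'}\big[r(s,a,s')+\gamma Y(s',\alpha')\big],\label{eq:Q}\\
Y(s,\alpha)&=\max\{Q(s,\alpha),\ \varepsilon Q(s,\alpha)+pJ(s)-\lambda\},\\
J(s)&=\max_\alpha Q(s,\alpha).
\end{align}
They define a $\gamma$-contraction on the continuous functions $Q$ from the compact space $\mc{S}\times\mc{A}^{\mathbb{N}}$ to $[0,H]$, and so have a unique solution there. The \emph{gap} of a plan is $g=J-Q\ge0$. Note that
\begin{equation}\label{eq:JY}
J-Y=\min\{g,\lambda+\varepsilon g\}.
\end{equation}
We always have $g\le H$. In a CMAB, the law of $s'$ is the same for all plans, so~\eqref{eq:Q} and~\eqref{eq:JY} give $\max g\le1+\lambda+\varepsilon\max g$. Hence
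\begin{equation}\label{eq:G}
g\le G:=(\Lambda+\lambda)/p,
\end{equation}
where, from now on, $\Lambda=H$ for general instances and $\Lambda=1$ for CMABs.

We index plans by absolute time. A plan adopted in step $m$ prescribes $\alpha(m),\alpha(m+1),\ldots$, and $g_t(\alpha)$ is the gap of its remaining part in state $s_t$. We define $Q_t$ and $Y_t$ in the same way. We fix one plan of zero gap for each state, and write $\alpha_t^*$ for the one given by $s_t$. A plan is \emph{urgent} in step $t$ if $pg_t(\alpha)>\lambda$.

\begin{lemma}\label{lm:score}
Consider any joint policy $\pi$ at cost $\beta$. Let $v_{-1}$ be a fixed plan starting in step $0$. For $t\ge0$, let $v_t$ be a plan determined by the history up to and including $a_t$, with $v_t(t)=a_t$. Then $V^\pi=\E Y_0(v_{-1})+\E\sum_t\gamma^t\xi_t$, where
\begin{equation}\label{eq:score}
\xi_t=\min\{g_t(v_{t-1}),\lambda+\varepsilon g_t(v_{t-1})\}-g_t(v_t)-\beta c_t.
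\end{equation}
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:Q}, the expected task reward in step $t$ is $\E[Q_t(v_t)-\gamma Y_{t+1}(v_t)]$. The discounted sum of these terms is $\E Y_0(v_{-1})+\E\sum_t\gamma^t[Q_t(v_t)-Y_t(v_{t-1})]$. Now apply~\eqref{eq:JY} and subtract the packet costs.
\end{IEEEproof}

We call $v_t$ the \emph{reference plan} and $\xi_t$ the \emph{score}. If the transmitter is silent and the reference plan is unchanged, then
\begin{equation}\label{eq:silent}
\xi_t=-\big(pg_t(v_{t-1})-\lambda\big)^+.
\end{equation}
Suppose instead that a packet is sent, and that the reference plan is unchanged by an erasure and becomes $w$ upon reception. Averaged over the channel outcome, the score is then
\begin{equation}\label{eq:send}
\min\{pg_t(v_{t-1}),\lambda\}-pg_t(w)-\beta.
\end{equation}

\begin{lemma}\label{lm:ideal}
With observed or hidden actions, $V_0(\lambda)=\max_\alpha\E Y_0(\alpha)$.
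\end{lemma}
\begin{IEEEproof}
Take $\beta=\lambda$ and any deterministic policy. Let $v_t$ list the actions that the receiver plays if nothing arrives after step $t$. Both~\eqref{eq:silent} and~\eqref{eq:send} are nonpositive, which gives the upper bound. Both vanish if the receiver adopts $\alpha_t^*$ at every reception, and packets are sent exactly when its plan is urgent. Ideal ACKs make this policy feasible from any initial plan.
\end{IEEEproof}

Let $\alpha^0$ attain this maximum. In all our protocols, the receiver starts with $v_{-1}=\alpha^0$. To prove $V_\varphi(\beta)\ge V_0(\lambda)$, it then suffices to show that
\begin{equation}\label{eq:goal}
\E\sum_t\gamma^t\xi_t\ge0.
\end{equation}
Unless stated otherwise, the reference plan is the receiver's plan.

\subsection{Retransmission under Lossy Feedback}

\begin{theorem}\label{thm:arq}
With observed or hidden actions, every instance satisfies $V_\varphi(\beta)\ge V_0(L\beta/p)$.
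\end{theorem}
\begin{IEEEproof}
Let $\lambda=L\beta/p$. The receiver adopts $\alpha_t^*$ at every reception. The transmitter waits until the receiver's plan is urgent, then sends in every step until an ACK arrives. At that point, it knows the plan again.

Silent steps score $0$. By~\eqref{eq:send}, the first step of a burst has mean score $\lambda-\beta$, and the others have mean score at least $-\beta$. The expected discounted length of a burst is $(1-\gamma+\gamma p(1-\varphi))^{-1}\le L/p$, so~\eqref{eq:goal} holds.
\end{IEEEproof}

\subsection{Implicit Feedback without Acknowledgments}\label{sec:protocol}

Let $k$ be the smallest integer with $\varepsilon^k\le2^{-32}p^9\min\{1,\beta/\Lambda\}$. Since $\ln(1/\varepsilon)\ge p$, we have $k\le\kappa(\Lambda)+23/p^2\le24\kappa(\Lambda)/p^2$. Set
\begin{equation}\label{eq:params}
\lambda=\frac{2^{29}k\beta}{p^8},\qquad\theta=\frac{2^{10}k\beta}{p^3},\qquad\eta=\frac{p^3}{2^9}.
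\end{equation}

\begin{theorem}\label{thm:implicit}
With observed actions, every instance has a joint policy that uses no ACKs and whose value at cost $\beta$ is at least $V_0(\lambda)$. Here $\lambda\le2^{34}p^{-10}\kappa(\Lambda)\beta$, with $\Lambda=H$ in general and $\Lambda=1$ for CMABs.
\end{theorem}
\begin{IEEEproof}
The protocol is given below and analyzed in Appendix~A.
\end{IEEEproof}

The idea is as follows. After a burst, the transmitter need not distinguish the receiver's possible plans until the first step $\sigma$ in which two of them disagree. If one of these two deteriorates by then, a receiver holding it gains enough from an update to pay for the burst. Otherwise, there are two nearly optimal actions in step $\sigma$, and the larger one can serve as an ACK. Receivers that are not in a position to signal choose their plans as small as possible, so they never produce this ACK by accident.

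\emph{Good plans.} A plan is \emph{good} in step $t$ if $g_t(\alpha)\le\theta$. A good plan is never urgent. We use two orders on $\mc{A}$: a fixed one and its reverse. For either order $\prec$, the good plans starting in step $t$ form a nonempty closed set. This set has a lexicographically smallest element $\lo_t$ and a largest element $\hi_t$.

\emph{Frames.} Time is divided into frames of $2k$ steps. Frames carry independent random labels, known to both agents. The labels \Hold, \Chase, and \Keep{} each have probability $(1-\eta)/3\ge1/4$. The labels \Probe{} and \Signal{} come with one of the two orders, and each of these four combinations has probability $\eta/4$. Within such a frame, $\prec$, $\lo_t$, and $\hi_t$ refer to its order.

\emph{Receiver.} The receiver holds a plan, and is either \emph{anchored} or not. It is initially unanchored, and its plan and status change only upon reception.

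If it gets a packet in the first step $t$ of a \Hold, \Chase, or \Probe{} frame, it adopts $\alpha_t^*$ and becomes anchored. If its first reception in such a frame comes later, it becomes unanchored and then applies the rules below. All other receptions also follow these rules, and any adoption under them leaves the receiver unanchored.
\begin{itemize}
\item \Hold: if anchored with a good plan, keep it. Otherwise adopt $\alpha_t^*$.
\item \Keep: if the plan is good, keep it. Otherwise adopt $\alpha_t^*$.
\item \Chase: if nothing arrived in the first step of the frame, or the plan is not good, adopt $\alpha_t^*$. Otherwise, let $\alpha$ be the plan adopted in that first step. Adopt $\alpha_t^*$ if $t$ is in the second half of the frame and $\alpha_t^*$ departs from $\alpha$ strictly earlier than the current plan does. If not, keep the current plan.
\item \Probe{} or \Signal, when anchored with a good plan $\alpha$: adopt $\hi_t$ if $\hi_t(t)\succ\alpha(t)$ and $t$ is not in the first half of a \Probe{} frame. Otherwise keep $\alpha$.
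\item \Probe{} or \Signal, in all other cases: adopt $\lo_t$ if the plan is not good or dates from before the frame. Otherwise keep it.
\end{itemize}
Here, a plan \emph{departs} from $\alpha$ in the first step in which they prescribe different actions, or at $\infty$ if there is no such step.

\emph{Transmitter.} The transmitter goes through \emph{tracking phases} and \emph{trials}. It starts in a tracking phase with plan $\alpha^0$.

In a tracking phase with plan $w$, it is silent until either $w$ is urgent or it has seen an action of this phase that differs from $w$. It then sends in every step until the end of the current frame, and starts a trial.

A trial starts in the first step $T_0$ of a frame, and the transmitter sends throughout this frame. Let $T=T_0+2k$ and $\alpha=\alpha^*_{T_0}$. Let $\sigma$ be the earliest departure from $\alpha$ among the plans $\alpha_m^*$ with $T_0+k\le m<T$. Let $m^*$ be the first $m$ that attains it, and let $b=\alpha^*_{m^*}$.

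The trial \emph{pauses} if the frame is \Hold{} or \Chase, $\alpha$ is good throughout it, and $\sigma>T+k$. In that case, let $\tau$ be the first step $t\ge T$ in which one of the following holds:
\begin{itemize}
\item $\alpha$ or $b$ is not good;
\item $t=\sigma-k$;
\item $t>T$ and $a_{t-1}\ne\alpha(t-1)$.
\end{itemize}
If there is no such step, $\tau=\infty$. If the trial does not pause, $\tau=T$. The transmitter is silent in $[T,\tau)$. The frame containing $\tau$ and the next one are the \emph{closing frames}. The transmitter sends from $\tau$ until the end of the closing frames, and then starts a new trial.

A trial can be cut short by a \emph{detection}. Let $t$ be its first step with $a_t\ne\alpha(t)$. A detection occurs at $t$ if $\alpha$ is good throughout $[T_0,t]$ and one of the following holds:
\begin{enumerate}
\item[(D1)] the first frame is \Probe{} and $t\ge T_0+k$;
\item[(D2)] the first frame is \Hold{} and $T<\tau=\sigma-k\le t\le\sigma$.
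\end{enumerate}
In both cases, we also require that every closing frame begun by step $t$ is \Signal, that the \Probe{} and \Signal{} frames just mentioned have the same order, and that $a_t\succ\alpha(t)$ in this order. After a detection, a tracking phase with plan $\hi_t$ starts in step $t+1$.

Given the gap function and the labels, each agent only has to remember two past states and a constant number of time stamps and flags.

\subsection{Special Case: Contextual Bandits with Hidden Actions}

When actions are hidden, we let the transmitter protect every plan that the receiver might have adopted. The receiver chooses among these plans uniformly, so that a burst is useful with probability of order $1/k$.

\begin{theorem}\label{thm:hidden}
With hidden actions, every CMAB has a joint policy that uses no ACKs and whose value at cost $\beta$ is at least $V_0(3\kappa(H)^2\beta/p)$.
\end{theorem}
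\begin{IEEEproof}
Let $k=\lfloor\kappa(H)\rfloor$, so that $\varepsilon^kH\le\beta$, and let $\lambda=3k^2\beta/p$. Use frames of $k$ steps. On its $n$-th reception in a frame, the receiver tosses a coin with success probability $1/n$. It adopts $\alpha_t^*$ if the coin succeeds or its plan is urgent.

The transmitter keeps a set $\mc{W}$ of plans, initially $\{\alpha^0\}$, and is silent until one of them is urgent. It then sends for the rest of the current frame and throughout the next frame $F$. Finally, it sets $\mc{W}=\{\alpha_m^*:m\in F\}$ and waits again.

Condition on the state sequence, which is independent of the erasures and the coins. This fixes the starting steps $\tau_1<\tau_2<\cdots$ of the bursts and their final frames $F_1,F_2,\ldots$. By~\eqref{eq:send}, a step with a packet has mean score at least $-\beta$, plus a bonus $\lambda$ if the receiver's plan is urgent.

If some packet of $F_i$ arrives, the receiver's plan belongs to $\mc{W}$, and the silent steps that follow score $0$. Otherwise, each of them scores at least $-1$, by~\eqref{eq:G} and~\eqref{eq:silent}. Bonuses aside, burst $i$ and the silence after it thus contribute at least
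\[
-\gamma^{\tau_i}(2k\beta+\varepsilon^kH)\ge-3k\beta\gamma^{\tau_i}.
\]

A bonus is earned at $\tau_1$. If $\tau_{i+1}$ is finite, choose $m\in F_i$ such that $\alpha_m^*$ is urgent at $\tau_{i+1}$. The last successful coin in $F_i$ is uniform over the receptions in $F_i$. By symmetry, it falls in step $m$ with probability $(1-\varepsilon^k)/k\ge p/k$. In that case, the receiver either replaces $\alpha_m^*$ within $F_i$ because it is urgent, or holds it until $\tau_{i+1}$. Either way, a bonus is earned between the start of $F_i$ and $\tau_{i+1}$.

These intervals are disjoint and do not contain $\tau_1$. The expected discounted score is therefore at least $\sum_i\gamma^{\tau_i}(p\lambda/k-3k\beta)=0$. The claim follows because $V_0$ is nonincreasing.
\end{IEEEproof}

\section{Worst-Case Instances and Results}\label{sec:lower}

We call $H-V^\pi$ the \emph{loss} of a policy. It is the sum of the discounted packet costs and reward shortfalls. We will use the inequality $\varepsilon^{-n}\ge(1+p)^n\ge np$.

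\subsection{Observed Actions}

In the first instance, the receiver needs one bit by a deadline, and any earlier signal costs as much as missing the deadline.

\begin{theorem}\label{thm:low1}
With observed actions, $\rho\ge p^2\min\{L,\kappa(\Lambda)\}/64$, where $\Lambda=H$ for the class of all instances and $\Lambda=1$ for CMABs.
\end{theorem}
\begin{IEEEproof}
Let $\Psi=\min\{L,\kappa(\Lambda)\}$. Since $\rho\ge1$, we may assume $\Psi\ge8$. Set $n=\lfloor\Psi/4\rfloor\ge\Psi/8$ and $z=\beta\varepsilon^{-2n}$. As $2n\le\kappa(\Lambda)-1$, we have $z\le\Lambda$.

For $t<2n$, the state is $(t,x)$, where $x\in\{1,2\}$ is drawn uniformly at the start. The actions are $0$, $1$, and $2$. The correct action is $0$ for $t<2n-1$ and $x$ for $t=2n-1$, and it earns $1$. After that, the process is absorbed in a state with reward $1$. In the CMAB version, a wrong action earns $1-z$. In the general version, it leads to another absorbing state, and the reward is $1-z/H$ from that step on. In both versions, the first wrong action costs $z$, discounted to its step.

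With ideal ACKs and cost $\lambda\ge\beta$, sending until the first delivery gives a loss of at most $\lambda/p+\varepsilon^{2n}z\le2\lambda/p$.

Now fix a deterministic policy at cost $\beta$. The actions of a receiver that gets no packets do not depend on $x$. For some $x$, they include a first wrong action, in a step $u<2n$. Condition on this $x$, and let $N$ be the number of packets sent in $[0,u]$ in the run in which all packets are erased.

If $N\le n$, the actual run agrees with this one through step $u$ with probability at least $\varepsilon^n$. The conditional loss is then at least $\gamma^{2n}\varepsilon^nz\ge\gamma^{2n}np\beta$.

If $N>n$, consider the first $n$ of these transmission steps. With probability $\varphi^n$, the backward channel would erase an ACK in all of them. On this event, up to the $n$-th of these steps, the transmitter sees the same history as in the all-erased run unless a wrong action occurs. So either a wrong action occurs or $n$ packets are sent. The conditional loss is at least $\gamma^{2n}\varphi^n\min\{z,n\beta\}\ge\gamma^{2n}\varphi^nnp\beta$.

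Since $(\gamma\varphi)^{2n}\ge1-2n/L\ge1/2$ and $x$ has probability $1/2$, every policy loses at least $np\beta/4$. Hence $2\rho\beta/p\ge np\beta/4$, which gives the claim.
\end{IEEEproof}

The two-step CMAB of this form, with $n=z=1$, shows the limits of revealing policies. Let $\varepsilon\le1/2$ and choose $x$ as above. If a revealing policy sends in step $0$, one of the two channel outcomes produces a wrong action. If it does not, at most one packet is sent in time. In both cases, its loss is at least $\gamma\varepsilon/2$. An unrestricted policy can guess $1$ by default and send twice when $x=2$, losing at most $\gamma\varepsilon^2/2+\lambda$ at cost $\lambda$. The overhead under the restriction to revealing policies is thus at least $\gamma\varepsilon p/(2\beta)$.

\subsection{Hidden Actions}\label{sec:keys}

In the second instance, receivers that got different packets cannot agree on a plan. It has integer parameters $n$ and $M$, and a real parameter $z>0$. There are $n$ rounds, each made of $4n$ warning steps followed by $d=\lceil z\rceil$ test steps. The total length is $T=n(4n+d)$.

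The actions are $M^{T+1}$ \emph{keys}. Let $X_0\subset X_1\subset\cdots\subset X_T=\mc{A}$ be a uniformly random chain of sets with $|X_t|=M^{t+1}$. Each round $j$ has an independent set $Z_j$ of banned keys, which contains each key independently with probability $1/n$. In step $t$ of round $j$, the state is $(t,X_t,Z_j)$, and a key is \emph{valid} if it lies in $X_t\setminus Z_j$. The process is absorbed in step $T$. An invalid key in a test step earns $1-z/d$, and all other rewards are $1$. This defines a finite CMAB.

With ACKs, the transmitter follows a single key, which is banned about once in $n$ rounds. Without them, it has to protect at least $n$ possible keys. One of these is banned in a constant fraction of the rounds, and each such round calls for about $n$ packets.

\begin{theorem}\label{thm:low2}
For CMABs with hidden actions, $\rho\ge2^{-18}p^4\min\{L,\kappa(H)^2\}$.
\end{theorem}
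\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:conc}

We determined the worst-case overhead of lossy or missing ACKs in finite remote POMDPs, up to factors that depend only on the forward erasure probability. When the transmitter sees the actions, the backward channel is worth at most a logarithmic factor in the packet cost. For contextual bandits, our bounds also measure the contribution of implicit feedback. For example, with no ACKs, fixed $\varepsilon$, and $H=1/\beta\to\infty$, observing the actions reduces the overhead from $\Theta(\log^2H)$ to $\Theta(\log H)$.

These are worst-case results, and they do not identify the optimal policy of a given instance. The constant in Theorem~\ref{thm:implicit} is far too large for direct use, and the protocols require the gap function of the ideal-feedback problem, which may be expensive to compute. The instance behind Theorem~\ref{thm:low2} has a very large state space, so better bounds may hold for small models. Finally, we have not determined the overhead of control problems with hidden actions, in which the state gives the transmitter a noisy view of the actions.

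\section*{Use of AI Disclosure}

This manuscript and its proofs were produced by an AI system. No numerical experiments were run.

\appendix
\section*{A. Proof of Theorem~\ref{thm:implicit}}

We prove~\eqref{eq:goal} for the protocol of Sec.~\ref{sec:protocol}. A \emph{segment} is a tracking phase or a trial. When analyzing a segment, we condition on the earlier history and on its first state. We draw an erasure variable for every step, whether or not a packet is sent.

\subsection*{Correctness of Pauses and Detections}

A trial has an \emph{outage} if all $k$ steps are erased in one of the windows $[T_0,T_0+k)$, $[T_0+k,T)$, or, for finite $\tau$, $[\tau,\tau+k)$. No packets are sent during a pause, so $\tau$ is independent of the erasures and labels from step $T$ on. An outage thus has probability at most $3\varepsilon^k$.

\begin{lemma}\label{lm:sound}
Suppose that a trial has no outage.
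\begin{enumerate}
\item If it pauses, the receiver's plan at the end of the first frame agrees with $\alpha$ on $[T,\sigma)$.
\item If a detection occurs at $t$, the receiver holds $\hi_t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In part 1, the frame is \Hold{} or \Chase, and $\alpha$ is good throughout it. A receiver that gets the first packet keeps $\alpha$ during the first half, and can only adopt plans $\alpha_m^*$ in the second. Any other receiver adopts $\alpha_m^*$ at each reception $m$, and its last reception is in the second half. The final plan is therefore $\alpha$, or $\alpha_m^*$ for some $m\in[T_0+k,T)$. None of these departs before $\sigma$.

For part 2, call the receiver \emph{low} if it holds a plan $\lo_m$ adopted in this trial. A low receiver is unanchored, so it stays low through step $t$. It cannot play $a_t\succ\alpha(t)$. Indeed, $\alpha$ is good at $m$, so $\lo_m$ is lexicographically at most $\alpha$ from step $m$ on. The two plans agree on $[m,t)$, because $\lo_m$ was played there. Hence $\lo_m(t)\preceq\alpha(t)$.

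Under (D1), the first reception occurs in the first half of the \Probe{} frame. It leaves the receiver either low or anchored with $\alpha$.

Under (D2), the receiver enters step $\tau$ either anchored with $\alpha$, or unanchored with a plan that agrees with $\alpha$ before $\sigma$. In the latter case, it becomes low at its next reception, which occurs in $[\tau,\tau+k)=[\tau,\sigma)$. It then cannot play $a_t\succ\alpha(t)$, either before or after that reception.

So, in both cases, the receiver must have been anchored with $\alpha$. As $\alpha$ stays good, the receiver keeps it until it adopts some $\hi_u$, which changes the action in step $u$ itself. Since $t$ is the first step with $a_t\ne\alpha(t)$, we have $u=t$.
\end{IEEEproof}

\subsection*{Reference Plans and Scores}

The \emph{watched plan} is $w$ in a tracking phase and $\alpha$ in a trial. It is never urgent in a silent step.

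We let $v_t$ be the receiver's plan, with one exception. If the receiver's plan is urgent in a silent step, we \emph{substitute} the watched plan for it until the next reception. We \emph{revoke} the substitution earlier, setting $v_t$ back to the receiver's plan, if $a_t$ differs from the watched plan or the segment ends in step $t$. This choice only affects the analysis, and it satisfies the conditions of Lemma~\ref{lm:score}.

Once a substitution ends, the segment has no more silent steps. Each segment thus has at most one substitution. By~\eqref{eq:score} and~\eqref{eq:G}, a revocation lowers the score by at most $G$, compared with retaining the watched plan. We account for this amount separately, and ignore it in the next two paragraphs.

Silent steps score $0$ by~\eqref{eq:silent}, except when a substitution begins. In that step, the first term of~\eqref{eq:score} is at least $\lambda/p$. The score is then at least $0$ in a tracking phase. In a trial, where $\alpha$ is good, it is at least $\lambda/p-\theta\ge\theta$.

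After any reception, the receiver's plan is good. By~\eqref{eq:send}, a step with a packet and no substitution has mean score at least $-\beta$ if a reception would keep the plan, adopt $\alpha_t^*$, or replace a plan that is not good. Two kinds of reception remain:
\begin{enumerate}
\item[(a)] one that ends a substitution;
\item[(b)] one that replaces a good plan with $\lo_t$ or $\hi_t$.
\end{enumerate}
In these cases, the mean score is at least $-\beta-p\theta$. We can therefore charge $\beta$ for each packet, and $\theta$ for each such reception that actually occurs. Kind (b) occurs only in \Probe{} and \Signal{} frames. It occurs at most once in each of them, because it leaves the receiver unanchored with a plan from the current frame.

A \emph{repair step} is a step of a \Hold, \Chase, or \Keep{} frame in which a packet is sent, no substitution is active, and the receiver enters with a plan that is not good. A reception then leads to $\alpha_t^*$, so the mean score is at least $p\theta-\beta$.

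\subsection*{Progress in a Trial}

Let $D=\lambda-2\theta-2k\beta$. By~\eqref{eq:params}, $D\ge\lambda/2\ge\theta$. Define the \emph{gain} of a trial to be $D$ if it ends with a detection or never ends. Otherwise, the gain is $p\theta$ if the trial contains a repair step, and $0$ if it does not.

\begin{lemma}\label{lm:progress}
The expected gain of a trial is at least $16k\beta$.
\end{lemma}
\begin{IEEEproof}
Write $s_{t+1}=f(s_t,a_t,\omega_t)$ with independent noise variables $\omega_t$, and condition on all of them. The labels and erasures remain independent. The \emph{nominal path} is the state sequence obtained by playing $\alpha$ from $T_0$ on. Compute $\sigma$, $m^*$, and $b$ on this path, and note that $m^*\le\sigma$. Let $\zeta$ be the first step on this path in which $\alpha$ is not good or, from $m^*$ on, $b$ is not good. These quantities are now deterministic. The actual path is nominal as long as the receiver's actions follow $\alpha$.

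\emph{Case 1: $\zeta\le\sigma$ and $\zeta<\infty$.} First suppose that $\alpha$ is not good at $\zeta$. Consider the event that the first frame is \Hold{} and packet $T_0$ arrives. The receiver then holds $\alpha$ until $\zeta$ or the end of the frame.

Suppose instead that $\alpha$ is good at $\zeta$. Then $b$ is not, so $m^*<\zeta$ and $\sigma<\infty$. Consider the event that the first frame is \Chase{} and packets $T_0$ and $m^*$ arrive. Before $m^*$, the receiver holds $\alpha$, or some $\alpha_m^*$ with $T_0+k\le m<m^*$. All these plans depart after $\sigma$. The path is thus nominal, and the receiver adopts $b$ at $m^*$. No later plan of the frame departs earlier, so it holds $b$ until $\zeta$ or the end of the frame. Its actions still follow $\alpha$ before $\sigma$.

In either subcase, if $\zeta<T$, then $\zeta$ is a repair step. If $\zeta\ge T$, the transmitter computes the nominal $\sigma$ and $b$. Then $\tau=T$ if $\sigma\le T+k$, and $\tau=\min\{\zeta,\sigma-k\}$ otherwise. In particular, $\tau\le\zeta\le\tau+k$. We additionally require both closing frames to be \Keep. The receiver's plan is good before $\zeta$, so it is kept and no substitution begins. The labels rule out a detection. Hence $\zeta$ is again a repair step.

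The required event has probability at least $p^2/64$. The expected gain is at least $p^3\theta/64=16k\beta$.

\emph{Case 2: $\sigma<\zeta$.} Both $\alpha$ and $b$ are good at $\sigma$, where they differ. Choose the order in which $b(\sigma)\succ\alpha(\sigma)$. Then $\hi_\sigma(\sigma)\succ\alpha(\sigma)$ on the nominal path. All \Probe{} and \Signal{} labels below have this order.

If $\sigma\le T+k$, require the first frame to be \Probe{} and the next one to be \Signal, and let $t_0=T_0+k$. Otherwise, let $t_0=\sigma-k$. In this case, require the first frame to be \Hold, and the frame containing $t_0$ and its successor to be \Signal.

Let $t_1\le\sigma$ be the first step $t\ge t_0$ with $\hi_t(t)\succ\alpha(t)$ on the nominal path. Require that packets $T_0$ and $t_1$ arrive. The receiver then stays anchored with $\alpha$ until $t_1$, where it adopts $\hi_{t_1}$. A detection occurs, by (D1) in the first subcase and by (D2), with $\tau=t_0$, in the second.

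The required event has probability at least $p^2\eta^2/64$. The expected gain is at least $(\lambda/2)p^2\eta^2/64=16k\beta$.

\emph{Case 3: $\sigma=\zeta=\infty$.} If the first frame is \Hold{} and packet $T_0$ arrives, the pause never ends. The expected gain is at least $Dp/4\ge16k\beta$.
\end{IEEEproof}

\subsection*{Summing over Segments}

Stop the process after each step with probability $1-\gamma$, independently of everything else. The left side of~\eqref{eq:goal} is the expected total score up to the stop.

A tracking phase is \emph{correct} if the receiver holds its plan $w$ when it begins. Define a potential $\Phi$ at the start of each segment by
\begin{equation}
\Phi=\begin{cases}
0,&\text{for a correct tracking phase;}\\
-D,&\text{for a trial;}\\
-\lambda-G,&\text{for an incorrect tracking phase.}
\end{cases}
\end{equation}
Set $\Phi=0$ once the process has stopped. The potential starts and ends at $0$. Scores are bounded, and the number of steps has finite mean. It is thus enough to show that, in each segment, the total score plus the change in $\Phi$ has nonnegative mean.

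\emph{Correct tracking phase.} Silent steps score $0$. If a packet is sent before the stop, $w$ is urgent in the first such step, which has mean score at least $\lambda-\theta-\beta$. At most $2k-1$ packets follow, with at most one reception of kind (b). The mean total is then at least $D$. The potential can only fall in this case, and it falls by at most $D$.

\emph{Incorrect tracking phase.} There are at most $2k$ packets, one reception of each kind, and one revocation. The mean total is at least $-2k\beta-2\theta-G$. The potential rises by at least $\lambda+G-D=2k\beta+2\theta+G$.

\emph{Trial.} At most $6k$ packets are sent, in at most three frames. Each of these frames is \Probe{} or \Signal{} with probability $\eta$, since its position is determined independently of its label. Receptions of kind (b) thus cost at most $3\eta\theta=6k\beta$ in expectation. A reception of kind (a) is paid for by the score earned when the substitution began.

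A revocation requires an outage. To see this, suppose that the trial pauses and has no outage. By Lemma~\ref{lm:sound}, the receiver follows $\alpha$ from $T$ until its next reception or until $\sigma$. If $\tau$ is finite, that reception occurs before $\tau+k\le\sigma$. The trial cannot end earlier, as a detection needs an action different from $\alpha$. If $\tau=\infty$, then $\sigma=\infty$, and the receiver follows $\alpha$ forever.

The potential is unchanged if another trial follows. Otherwise it rises by $D$, less $\lambda+G$ if an incorrect tracking phase follows. By Lemma~\ref{lm:sound}, the latter also requires an outage.

The terms $p\theta$ from repair steps and the rise $D$ together cover the gain of the unstopped trial. Indeed, if the process stops during the trial, we collect $D$, which is the largest possible gain. By Lemma~\ref{lm:progress}, the mean of the score plus the change in $\Phi$ is at least
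\[
16k\beta-6k\beta-6k\beta-3\varepsilon^k(2G+\lambda).
\]
By~\eqref{eq:G},~\eqref{eq:params}, and the choice of $k$,
\[
3\varepsilon^k(2G+\lambda)\le\frac{\varepsilon^k(6\Lambda+9\lambda)}{p}\le\frac{6\beta}{2^{32}}+\frac{9k\beta}{8}<4k\beta.
\]
The mean is therefore nonnegative. This proves~\eqref{eq:goal} and the theorem.

\section*{B. Proof of Theorem~\ref{thm:low2}}

Let $y=\min\{\sqrt L,\kappa(H)\}$ and $n=\lfloor y/7\rfloor$. If $np^2<4$, then $y<35/p^2$, and the claim follows from $\rho\ge1$. We thus assume $np^2\ge4$, which also gives $n\ge y/14$.

Use the instance of Sec.~\ref{sec:keys} with $z=\beta\varepsilon^{-4n}$. Take $M$ large enough that $2^T/M\le1/5$ and $Hn^{1-M}\le\beta$. Since $\varepsilon^{-2n}\ge n^2p^2\ge4n$ and $6n\le\kappa(H)-1$, we have $nz\le\beta\varepsilon^{-6n}/4\le H/4$. Hence $T\le5n^2+nz\le H/2$, and
\begin{equation}\label{eq:halves}
\gamma^T\ge\tfrac12,\qquad\varphi^{n^2}\ge1-n^2/L\ge\tfrac12.
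\end{equation}

\subsection*{Loss with Ideal Feedback}

At each reception, the receiver picks a valid key by a fixed rule, and plays it from then on. The transmitter sends whenever the receiver has no key or a banned one. It gives up for good if $X_0\subseteq Z_j$ in some round. This has probability at most $n^{1-M}$, and adds at most $\beta$ to the loss.

A key held at the start of a round is banned in that round with probability $1/n$. Including the initial burst, the expected number of bursts is thus at most $2$. Each burst starts in the first step of a round, and its packets cost at most $\lambda/p$ on average. Its expected reward shortfall is at most $\sum_{i\ge4n}\varepsilon^iz/d\le\beta/p$. For $\lambda\ge\beta$, we obtain
\begin{equation}\label{eq:idealloss}
H-V_0(\lambda)\le5\lambda/p.
\end{equation}

\subsection*{Loss with Imperfect Feedback}

Fix a deterministic policy. Given the state sequence, let $\mc{T}\subseteq[0,T)$ be the set of steps in which the transmitter sends if it never gets an ACK. Since actions are hidden, $\mc{T}$ is a causal function of the states. Given the states and the absence of ACKs in $[0,T)$, the packets in $\mc{T}$ are erased independently with probability $\varepsilon'=\varepsilon/(\varepsilon+p\varphi)\ge\varepsilon$.

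Fix a test step $t$ in round $j$, and let $T_j$ be the first step of that round. For $R\subseteq[0,T_j)$, let $a(R)$ be the key played at $t$ by a receiver that got exactly the states $(s_u)_{u\in R}$. Let $\mu$ be the law of $a(R)$ when $R$ omits each element of $\mc{T}\cap[0,T_j)$ independently with probability $\varepsilon'$, and contains no other steps. Let $E_t$ be the event that the keys that are invalid at $t$ have $\mu$-mass at least $\delta/2$, where $\delta=\varepsilon^n/n$. This event depends only on the states.

\begin{lemma}\label{lm:spread}
$\Pr[E_t]\ge1/10$.
\end{lemma}
\begin{IEEEproof}
The \emph{birth} of a key is the first $u$ such that the key lies in $X_u$. Let $\Gamma$ be the event that, for every $R\subseteq[0,T_j)$, the birth of $a(R)$ lies in $R\cup\{T\}$.

To bound its probability, fix $R$ and condition on $(s_u)_{u\in R}$, which fixes $a(R)$. Let $u$ be the first element of $R\cup\{T\}$ with $a(R)\in X_u$. Let $u'$ be the preceding element of $R$, or $-1$ if there is none, with $X_{-1}=\emptyset$. The set $X_{u-1}\setminus X_{u'}$ is a uniformly random subset of $X_u\setminus X_{u'}$, of relative size at most $1/M$. So $a(R)$ is born before $u$ with probability at most $1/M$. A union bound over $R$ gives $\Pr[\Gamma]\ge1-2^T/M\ge4/5$.

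Now condition on the whole chain and on $Z_1,\ldots,Z_{j-1}$. This determines $\mu$ and $\Gamma$, and leaves $Z_j$ independent. Suppose that $\Gamma$ holds, and let $K$ be the set of keys of mass at least $\delta$. If a key in $K$ is born at $T$, it is invalid and $E_t$ holds. Otherwise, we claim that
\begin{equation}\label{eq:spread}
\sum_a\min\{\mu(a),\delta\}\ge n\delta.
\end{equation}
This is clear if $|K|\ge n$. If $|K|<n$, then $R$ avoids the births of all keys in $K$ with probability at least $\varepsilon^n=n\delta$. By $\Gamma$, we then have $a(R)\notin K$, so the keys outside $K$ already give~\eqref{eq:spread}.

Let $W=\sum_{a\in Z_j}\min\{\mu(a),\delta\}$. By~\eqref{eq:spread}, $\E W\ge\delta$. By independence, $\E W^2\le(\E W)^2+\delta\E W\le2(\E W)^2$. The Paley--Zygmund inequality gives
\[
\Pr[W\ge\delta/2]\ge\Pr\left[W\ge\tfrac12\E W\right]\ge\frac{(\E W)^2}{4\E W^2}\ge\frac18.
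\]
Banned keys are invalid, so $\Pr[E_t]\ge\frac45\cdot\frac18=\frac1{10}$.
\end{IEEEproof}

Let $N=\min\{|\mc{T}|,n^2\}$. By~\eqref{eq:halves}, each of the first $N$ packets of $\mc{T}$ is actually sent with probability at least $1/2$, and its discount weight is at least $1/2$. If $\E N\ge n^2/20$, the packets alone cost at least $n^2\beta/80$.

Suppose instead that $\E N<n^2/20$. Call a round \emph{light} if $|\mc{T}|\le n^2$ and the round contains at most $n$ steps of $\mc{T}$. At most $N/n$ rounds are not light. By Lemma~\ref{lm:spread}, the expected number of test steps $t$ that lie in a light round and satisfy $E_t$ is at least $dn/10-dn/20=dn/20$.

Condition on the states and consider such a step. With probability at least $1/2$, no ACK arrives in $[0,T)$. Given this, all packets of the round are erased with probability at least $\varepsilon^n$, independently of the earlier receptions. The key played is then invalid with probability at least $\delta/2$. Including the discount, the loss is at least
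\[
\frac{dn}{20}\cdot\frac12\cdot\varepsilon^n\cdot\frac{\delta}{2}\cdot\frac{z}{2d}=\frac{\beta\varepsilon^{-2n}}{160}\ge\frac{p^2n^2\beta}{160}.
\]

In both cases, every policy loses at least $p^2n^2\beta/160$. Comparing this with~\eqref{eq:idealloss} at $\lambda=\rho\beta$ gives $\rho\ge p^3n^2/800\ge2^{-18}p^4y^2$, as claimed.

\end{document}
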